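\documentclass{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[numbers,sort&compress]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\RequirePackage{dsfont}

\startlocaldefs
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathds{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{A short proof of the central limit theorems for the time-lagged marginal expected shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Central limit theorems for TMES}

\begin{abstract}
The time-lagged marginal expected shortfall (TMES) measures the delayed effect of a systemic event. Liu, Liu and Zhao stated central limit theorems for its empirical version and for the stationary bootstrap of that estimator. In this paper, we derive both normal approximations from one inequality for weighted sums. The proof needs no truncation, no big and small blocks, no fourth-moment expansion and no random-index argument. We keep the original assumptions, but the value of the limiting variance needs a correction: an example shows that the two theorems are false as printed. We give necessary and sufficient conditions for the printed normal limits, and so prove them in every case in which they are true.
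\end{abstract}

\end{frontmatter}

\section{Introduction}

The {\em marginal expected shortfall} $\E[X\mid Y>u]$ describes how a component $X$ of a system responds when an indicator $Y$ of systemic stress exceeds a high threshold; see \cite{cai2015}. For a stationary time series $(X_t,Y_t)$, Liu, Liu and Zhao \cite{llz} introduced the {\em time-lagged marginal expected shortfall} (TMES)
\begin{align*}
\delta(h)=\lim_{u\to\infty}\E[X_t\mid Y_{t-h}>u]\,,\quad h\ge 0\,.
\end{align*}
Their main results are a central limit theorem for the empirical TMES \cite[Theorem 3.2]{llz} and its counterpart \cite[Theorem 4.1]{llz} for the stationary bootstrap of Politis and Romano \cite{politis1994}.

The arguments in \cite{llz}, which are the only ones we know for these results, adapt the work of Davis et al.\ \cite{davis2009,davis2012} on the extremogram. For the estimator, they truncate the summands, separate big blocks from small ones, pass to independent blocks and expand a fourth moment. For the bootstrap, they remove the overshoot of the last block, apply an Anscombe argument and expand a third moment over five index sets. Blocking also underlies the theory of tail array sums under $\beta$-mixing in \cite{ksw} and the treatment of the stationary bootstrap under near-epoch dependence in \cite{calhoun2018}. For blocks of fixed length, Tewes et al.\ \cite{tewes2019} reduce bootstrap consistency to that of the subsampling distribution and its variance.

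We view the estimator and its bootstrap version as weighted sums of the same observations, with weights independent of the data. The tools are classical. Weighted sums are handled by the differential equation method of Stein \cite{stein1972} and Tikhomirov \cite{tikhomirov1980} (see also \cite{bolthausen1982}), with a telescoping of covariances of the kind used by Rio \cite{rio1995}. Conditioning on the bootstrap weights was studied for independent data in \cite{csorgo}. Recovering a conditional law from two independent replicates is an idea of Hoeffding \cite{hoeffding1952}; see \cite{bk2019} for its bootstrap form and \cite{staud} for an application to extremes.

This paper makes three contributions. First, one inequality (Lemma~\ref{lem:main}) gives the normal approximation for the estimator. Its only external input is Davydov's covariance inequality. Second, the same inequality reduces the bootstrap theorem to a calculation on the resampling weights, in which the data enter only through their covariances. Third, we determine exactly when the limiting variance is the constant $\sigma_h^2$ of \cite{llz}. This does not follow from the assumptions made there, under which the normalized estimator may even fail to be tight. The printed statements therefore cannot be proved verbatim. Under unchanged assumptions, we prove them with the correct pre-asymptotic variances, and we recover the printed limits whenever they hold.

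Section~\ref{sec:tmes} recalls the setting. Sections~\ref{sec:emp} and~\ref{sec:boot} treat the empirical and the bootstrapped TMES, and Section~\ref{sec:example} contains the counterexample. The proofs of Proposition~\ref{prop:var}, Lemma~\ref{lem:main} and Lemma~\ref{lem:weights} are given in the Appendix.

\section{TMES and partial regular variation}\label{sec:tmes}

Let $(X_t,\mathbf Y_t)_{t\in\mathbb Z}$ be strictly stationary with values in $\mathbb R\times\mathbb R^l$. Following \cite{llz}, the series is {\em partially regularly varying} if there is a regularly varying function $V$ of negative index such that, for each $d\ge1$,
\begin{align}\label{eq:prv}
\frac{1}{V(u)}\E\big[f\big((X_t,u^{-1}\mathbf Y_t)_{t=1,\ldots,d}\big)\big]\to\int f\,d\mu^{(d)}<\infty\,,\quad u\to\infty\,.
\end{align}
Here $\mu^{(d)}$ is a nonzero measure, and $f\ge0$ ranges over the bounded continuous functions that vanish when $\max_t\|\mathbf y_t\|$ is small. We fix a lag $h\ge0$ and a Borel set $A\subset\mathbb R^l$ bounded away from the origin.

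\medskip
\noindent{\bf Condition (E)}
\begin{enumerate}
\item The series is partially regularly varying, and $\mathbb R\times A$ is a continuity set of $\mu^{(1)}$ with positive measure.
\item For some $\varepsilon>0$, $\sup_{u>0}\E[|X_h|^{4+\varepsilon}\mid u^{-1}\mathbf Y_0\in A]<\infty$.
\end{enumerate}
In this setting the TMES is $\delta(h)=\lim_{u\to\infty}\E[X_h\mid u^{-1}\mathbf Y_0\in A]$.

\section{Empirical TMES and its normal approximation}\label{sec:emp}

Choose $a_n\uparrow\infty$ with $n\p(a_n^{-1}\mathbf Y_0\in A)\to1$, and integers $m=m_n\to\infty$ and $r=r_n\to\infty$. With $I_t=\1(a_m^{-1}\mathbf Y_t\in A)$, the {\em empirical TMES} is
\begin{align*}
\widehat\delta(h)=\frac mn\sum_{t=1}^nX_tI_{t-h}\,.
\end{align*}
Let $\alpha(k)$ be the supremum of $|\p(B\cap D)-\p(B)\p(D)|$ over events $B$ determined by $(X_t,\mathbf Y_t)_{t\le0}$ and $D$ determined by $(X_t,\mathbf Y_t)_{t\ge k}$. The next condition is condition (M) of \cite{llz}, together with the moment assumption shared by the two main theorems of that paper.

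\medskip
\noindent{\bf Condition (M)}

Condition {\bf (E)} holds, $r^2/m\to0$ and $m^4r^3/n\to0$. In addition:
\begin{enumerate}
\item $\E[X_0]=0$, and for some $q\ge6$ we have $\E[|X_0|^q]<\infty$ and $n/m^{q-1}\to0$.
\item For every $\varepsilon>0$,
\begin{align}\label{eq:ac}
\lim_{k\to\infty}\limsup_{n\to\infty}\,m\sum_{s=k+1}^r\p(\|\mathbf Y_0\|>\varepsilon a_m,\|\mathbf Y_s\|>\varepsilon a_m)=0\,.
\end{align}
\item $m^7\sum_{s>r}\alpha(s)\to0$ and $m\alpha(r)\to0$.
\end{enumerate}

\subsection{Asymptotic variance}

Put $Z_t=X_tI_{t-h}-\E[X_tI_{t-h}]$ and $\gamma_n(s)=m\,\cov(Z_0,Z_s)$. For $0\le\theta<1$, define
\begin{align*}
v_n(\theta)=\sum_{|s|<n}\Big(1-\frac{|s|}n\Big)(1-\theta)^{|s|}\gamma_n(s)\,.
\end{align*}
Then $v_n(0)$ is the variance of
\begin{align*}
T_n=\sqrt{\frac nm}\big(\widehat\delta(h)-\E[\widehat\delta(h)]\big)=\sqrt{\frac mn}\sum_{t=1}^nZ_t\,.
\end{align*}
The limiting variance in \cite{llz} is built from $\rho(s)=\lim_n\p(I_s=1\mid I_0=1)$ and $\tau_h(s)=\lim_n\E[X_hX_{h+s}\mid I_0I_s=1]$. Under the assumption that these limits satisfy
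\begin{align}\label{eq:sum}
\sum_{s\ge0}\big(|\tau_h(s)|+\rho(s)\big)<\infty\,,
\end{align}
it is defined as $\sigma_h^2=\tau_h(0)+2\sum_{s\ge1}\rho(s)\tau_h(s)$.

\begin{proposition}\label{prop:var}
Assume condition {\bf (M)} and \eqref{eq:sum}, and let $\theta=\theta_n\in[0,1)$ tend to $0$. Then $v_n(\theta)\to\sigma_h^2$ if and only if
\begin{align}\tag{$\mathrm V_\theta$}
\lim_{k\to\infty}\limsup_{n\to\infty}\Big|m\sum_{s=k+1}^r(1-\theta)^s\,\E[X_hX_{h+s}I_0I_s]\Big|=0\,.
\end{align}
\end{proposition}

\begin{remark}\label{rem:gap}
Suppose that $\E[X_hX_{h+s}\mid I_0I_s=1]$ is bounded uniformly in $n$ and $s\le r_n$. Then \eqref{eq:ac} gives $(\mathrm V_\theta)$ for every choice of $\theta$, including $\theta=0$. The estimate of the term $Q_{22}$ in \cite[Appendix B]{llz} tacitly uses such uniformity, since it bounds these conditional expectations by the supremum of their limits. Section~\ref{sec:example} shows that this step can fail. For unbounded tail array sums, a condition like $(\mathrm V_0)$, with absolute values inside the expectation, appears in \cite{ksw}.
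\end{remark}

\subsection{Central limit theorem}

\begin{theorem}\label{thm:clt}
Under condition {\bf (M)}, for every $u\in\mathbb R$,
\begin{align}\label{eq:clt}
\E[e^{\imath uT_n}]-e^{-u^2v_n(0)/2}\to0\,,\quad n\to\infty\,.
\end{align}
Hence, for any $\sigma\ge0$, $T_n\overset d\to N(0,\sigma^2)$ if and only if $v_n(0)\to\sigma^2$. In particular, under \eqref{eq:sum},
\begin{align*}
\sqrt{\frac nm}\big(\widehat\delta(h)-\E[\widehat\delta(h)]\big)\overset d\to N(0,\sigma_h^2)
\end{align*}
if and only if $(\mathrm V_0)$ holds.
\end{theorem}

For deterministic vectors $c,c'\in\mathbb R^n$, write
\begin{align*}
T(c)=\sqrt{\frac mn}\sum_{t=1}^nc_tZ_t\,,\qquad Q(c,c')=\frac1n\sum_{s,t=1}^nc_sc'_t\gamma_n(s-t)\,,
\end{align*}
so that $Q(c):=Q(c,c)=\var(T(c))\ge0$. Throughout, $n$ is large, and constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $n$, $c$ or $\theta$.

\begin{lemma}\label{lem:main}
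Under condition {\bf (M)}, for all $c\in\mathbb R^n$,
\begin{align*}
\big|\E[e^{\imath T(c)}]-e^{-Q(c)/2}\big|\le C(1+\|c\|_\infty)^3\,m^{-1/q}\,.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Lemma~\ref{lem:main} with $c=(u,\ldots,u)$ gives \eqref{eq:clt}. The rest follows from L\'evy's continuity theorem and Proposition~\ref{prop:var}.
\end{proof}

\begin{remark}
The passage to independent blocks in \cite[Appendix C]{llz} uses the relation $(n/m)\alpha(r)\to0$, which is not listed in condition {\bf (M)}. We do not need it.
\end{remark}

\section{Bootstrapped TMES as a weighted sum}\label{sec:boot}

Let $(H_i)$ be iid uniform on $\{1,\ldots,n\}$, and let $(L_i)$ be iid with $\p(L_i=k)=\theta(1-\theta)^{k-1}$, $k\ge1$, where $\theta=\theta_n\in(0,1)$. The two sequences and the data are mutually independent. The stationary bootstrap concatenates the blocks $(Z_{H_i},\ldots,Z_{H_i+L_i-1})$, with indices read modulo $n$, and keeps the first $n$ entries $Z_1^\star,\ldots,Z_n^\star$. A star on $\p$, $\E$ or $\var$ means conditioning on the data. With $\overline Z_n=n^{-1}\sum_{t=1}^nZ_t$, put
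\begin{align*}
\delta^\star(h)=\frac mn\sum_{t=1}^nZ_t^\star\,,\qquad T_n^\star=\sqrt{\frac nm}\big(\delta^\star(h)-m\overline Z_n\big)\,.
\end{align*}

\begin{theorem}\label{thm:boot}
Assume condition {\bf (M)}, $\theta\to0$ and $n\theta^2\to\infty$. Then
\begin{align}\label{eq:bootmom}
\E^\star[\delta^\star(h)]\overset\p\to0\,,\qquad \E\big[\var^\star\big((n/m)^{1/2}\delta^\star(h)\big)\big]-v_n(\theta)\to0\,,
\end{align}
and for every $u\in\mathbb R$,
\begin{align}\label{eq:bootcf}
\E^\star[e^{\imath uT_n^\star}]-e^{-u^2v_n(\theta)/2}\to0\quad\text{in }L^2\,.
\end{align}
Hence, for any $\sigma>0$ and with $\Phi$ the standard normal distribution function,
\begin{align}\label{eq:bootclt}
\sup_x\big|\p^\star(T_n^\star\le x)-\Phi(x/\sigma)\big|\overset\p\to0
\end{align}
if and only if $v_n(\theta)\to\sigma^2$. In particular, under \eqref{eq:sum}, the expected bootstrap variance tends to $\sigma_h^2$ if and only if $(\mathrm V_\theta)$ holds. If $\sigma_h>0$, this is also equivalent to \eqref{eq:bootclt} with $\sigma=\sigma_h$.
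\end{theorem}

Let $1+w_t$ be the number of times the index $t$ is used in the bootstrap sample. The vector $w=(w_1,\ldots,w_n)$ is centered and independent of the data, and
\begin{align*}
T_n^\star=T(w)\,.
\end{align*}
Let $w'$ be a copy of $w$, independent of $w$ and of the data.

\begin{lemma}\label{lem:weights}
Under the conditions of Theorem~\ref{thm:boot}, we have $v_n(\theta)\ge0$,
\begin{align*}
\p(\|w\|_\infty>2\log n)\to0\quad\text{and}\quad\E|Q(w)-v_n(\theta)|+\E|Q(w,w')|\to0\,.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
The variable $\E^\star[\delta^\star(h)]=m\overline Z_n$ is centered. Its variance is $(m/n)v_n(0)=O(mr/n)\to0$, by \eqref{eq:gamma} below. The expected bootstrap variance equals $\E[T(w)^2]=\E[Q(w)]$, so Lemma~\ref{lem:weights} gives \eqref{eq:bootmom}.

Fix $u$, and write $\varphi^\star=\E^\star[e^{\imath uT(w)}]$ and $g=e^{-u^2v_n(\theta)/2}$. We apply Lemma~\ref{lem:main} conditionally on $(w,w')$, on the event that both vectors are bounded by $2\log n$. The error is $O((\log n)^3m^{-1/q})$, which tends to $0$ because $n=o(m^{q-1})$. Since $x\mapsto e^{-x}$ is Lipschitz on $[0,\infty)$, Lemma~\ref{lem:weights} yields
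\begin{align*}
\E[\varphi^\star]&=\E[e^{\imath uT(w)}]=\E[e^{-u^2Q(w)/2}]+o(1)=g+o(1)\,,\\
\E[|\varphi^\star|^2]&=\E[e^{\imath uT(w-w')}]=\E[e^{-u^2Q(w-w')/2}]+o(1)=g^2+o(1)\,.
\end{align*}
Thus $\E[|\varphi^\star-g|^2]\to0$, which is \eqref{eq:bootcf}.

Suppose that $v_n(\theta)\to\sigma^2$. By dominated convergence, \eqref{eq:bootcf} also holds in $L^2(\p\otimes e^{-|u|}du)$. Every subsequence therefore has a further subsequence along which, almost surely, $\E^\star[e^{\imath uT_n^\star}]\to e^{-u^2\sigma^2/2}$ for almost every $u$. This suffices for the continuity theorem, and \eqref{eq:bootclt} follows because $\Phi$ is continuous. Conversely, \eqref{eq:bootclt} implies $\E[e^{\imath T_n^\star}]\to e^{-\sigma^2/2}$, and then $v_n(\theta)\to\sigma^2$ by \eqref{eq:bootcf}. The last two assertions follow from Proposition~\ref{prop:var}.
\end{proof}

\section{Example: rare long clusters}\label{sec:example}

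This section is not used in the proofs of the theorems. It shows that $(\mathrm V_0)$ and $(\mathrm V_\theta)$ cannot be omitted, even if the mixing is geometric and $X_0$ has all moments.

\begin{proposition}\label{prop:example}
There is a series satisfying condition {\bf (M)} and \eqref{eq:sum}, with $h=0$ and $\sigma_0^2=1$, such that $v_n(0)\to\infty$ and $v_n(n^{-1/3})\to\infty$. In particular, $(T_n)$ is not tight, and \eqref{eq:bootclt} fails for $\theta=n^{-1/3}$ and every $\sigma>0$.
\end{proposition}

\begin{proof}
Cut each edge $(t,t+1)$ of $\mathbb Z$ independently with probability $1/2$, and call the resulting intervals {\em runs}. Put $b_k=1+\log k$. Given the cuts, all the following choices are independent. A run of length $k$ is {\em special} with probability $1/(k^2b_k)$, and {\em ordinary} otherwise.
\begin{itemize}
\item On an ordinary run, the $Y_t$ share one Pareto value with tail $1/y$, $y\ge1$, and the $X_t$ are independent symmetric signs.
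\item On a special run of length $k$, $Y_t=2^k$ and $X_t=\pm b_k$, with one symmetric sign for the whole run.
\end{itemize}
The series is strictly stationary. The origin lies in a special run of length $k$ with probability $p_k=2^{-k-1}/(kb_k)$, and in an ordinary run with probability $\kappa=1-\sum_kp_k\ge1/2$. Since $u\sum_{2^k>u}2^{-k-1}\le1$, for every $p\ge0$ we have
\begin{align}\label{eq:special}
\sum_{k:\,2^k>u}(k+b_k^p)\,p_k=o(1/u)\,,\quad u\to\infty\,.
\end{align}
Hence $X_0$ is centered with all moments finite, $\p(Y_0>u)\sim\kappa/u$, and $\E[|X_0|^p\mid Y_0>u]$ is bounded in $u$ and tends to $1$. We take
\begin{align*}
A=(1,\infty)\,,\quad a_n=\kappa n\,,\quad m=\lfloor n^{1/6}\rfloor\,,\quad r=\lfloor m^{1/3}\rfloor\,,\quad q=8\,,
\end{align*}
which satisfy the growth restrictions in {\bf (M)}.

{\em Mixing.} Given a cut at a fixed edge, the two sides of that edge are independent. Forcing a cut midway between $0$ and $k$ leaves unchanged all runs that meet $(-\infty,0]\cup[k,\infty)$, provided each half of $[0,k]$ contains another cut. Thus $\alpha(k)\le C2^{-k/2}$, which gives item 3 of {\bf (M)}. Also, conditioning on a cut at a fixed edge at most doubles a probability. Decomposing according to the first cut to the right of $0$, we get
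\begin{align}\label{eq:two}
\p(Y_0>u,\ Y_s>u,\ 0\text{ and }s\text{ lie in different runs})\le2\p(Y_0>u)^2\,.
\end{align}

{\em Partial regular variation.} Let $f$ in \eqref{eq:prv} vanish when $\max_t|y_t|\le\varepsilon$. By \eqref{eq:special} and \eqref{eq:two}, outside an event of probability $o(1/u)$, at most one run meeting $\{1,\ldots,d\}$ has a $Y$-value above $\varepsilon u$, and that run is ordinary. We integrate out its Pareto value. Dominated convergence gives
\begin{align*}
u\,\E\big[f\big((X_t,Y_t/u)_{t=1,\ldots,d}\big)\big]\to\E\Big[\sum_J\int_0^\infty f\big((X_t,y\1(t\in J))_{t=1,\ldots,d}\big)\frac{dy}{y^2}\Big]\,,
\end{align*}
where $J$ ranges over the ordinary runs meeting $\{1,\ldots,d\}$. In particular, $\mu^{(1)}(\mathbb R\times(y,\infty))=\kappa/y$, and {\bf (E)} holds.

{\em Anticlustering.} Two sites lie in one ordinary run, in one special run, or in different runs. For $u\ge1$, this gives
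\begin{align*}
\sum_{s=k+1}^r\p(Y_0>u,Y_s>u)\le\frac{2^{-k}}u+\sum_{j:\,2^j>u}jp_j+2r\,\p(Y_0>u)^2\,.
\end{align*}
Taking $u=\varepsilon\kappa m$ and using \eqref{eq:special}, we obtain \eqref{eq:ac}. The same three cases show that
\begin{align*}
\rho(s)=\kappa^{-1}\p(0\text{ and }s\text{ lie in one ordinary run})\in(0,2^{1-s}]\,.
\end{align*}

{\em Variance.} By the symmetry of the signs, $\E[X_0I_0]=0$, and for $s\ne0$,
\begin{align}\label{eq:exgamma}
\gamma_n(s)=m\,\E[X_0X_sI_0I_s]=m\sum_{k:\,2^k>a_m}p_kb_k^2\,(1-|s|/k)_+\,.
\end{align}
For fixed $s\ge1$, this tends to $0$ by \eqref{eq:special}. Since $\rho(s)>0$, it follows that $\tau_0(s)=0$. As $\tau_0(0)=1$, \eqref{eq:sum} holds and $\sigma_0^2=1$.

For $s=0$, the right-hand side of \eqref{eq:exgamma} is a lower bound for $\gamma_n(0)$. Keep only the smallest $k=k_n$ with $2^k>a_m$. Then $k\to\infty$ and $2^k\le2m$. Since $\sum_s(1-|s|/k)_+=k$, for both $\theta=0$ and $\theta=n^{-1/3}$,
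\begin{align*}
v_n(\theta)\ge(1-k/n)(1-\theta)^k\,mkp_kb_k^2\ge(1-o(1))\,b_k/4\to\infty\,.
\end{align*}
By \eqref{eq:clt}, $\E[e^{\imath uT_n}]\to0$ for all $u\ne0$, so $(T_n)$ is not tight. The failure of \eqref{eq:bootclt} follows from Theorem~\ref{thm:boot}.
\end{proof}

\begin{appendix}

\section{Proof of Proposition~\ref{prop:var}}

We first record the bounds used in all three appendices. For complex variables, write $\cov(F,G)=\E[FG]-\E[F]\E[G]$. Davydov's inequality \cite{davydov1968}, with exponents $q/2$ and $q$, states that
\begin{align}\label{eq:dav}
|\cov(F,G)|\le C\alpha^{1-3/q}\|F\|_{q/2}\|G\|_q
\end{align}
whenever $F$ and $G$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. The mixing coefficient of $(Z_t)$ at a distance $s>R:=r+h$ is at most $\alpha(s-h)$. By H\"older's inequality and {\bf (M)},
\begin{align}\label{eq:alpha}
\sum_{s=r+1}^n\alpha(s)^{1-3/q}\le n^{3/q}\Big(\sum_{s>r}\alpha(s)\Big)^{1-3/q}\le Cm^{-4+18/q}\le\frac Cm\,.
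\end{align}
Since $\E[I_0]\sim1/m$, H\"older's inequality and {\bf (E)} give
\begin{align}\label{eq:mom}
\|Z_0\|_q\le C\,,\qquad\|Z_0\|_{q/2}\le Cm^{-1/q}\,,\qquad\E[Z_0^2]+\E[|Z_0|^3]\le C/m\,.
\end{align}
In particular $|\gamma_n(s)|\le C$. Combining \eqref{eq:dav}--\eqref{eq:mom}, we get
\begin{align}\label{eq:gamma}
\sum_{R<|s|<n}|\gamma_n(s)|\le Cm^{-1/q}\,,\qquad\Gamma:=\sum_{|s|<n}|\gamma_n(s)|\le Cr\,.
\end{align}

Now put $\beta_n(s)=m\E[X_hX_{h+s}I_0I_s]$. Then $\gamma_n(s)=\beta_n(s)+O(1/m)$ uniformly in $s$. For fixed $s\ge0$, $\beta_n(s)\to\rho(s)\tau_h(s)$ by the definitions of $\rho$ and $\tau_h$. For the $h$ lags $r<s\le R$,
\begin{align*}
|\beta_n(s)|\le m\|X_hI_0\|_4^2\,\|I_0I_s\|_2\le C\big(m^{-1}+m\alpha(r)\big)^{1/2}\to0\,.
\end{align*}
The lags beyond $R$ are negligible by \eqref{eq:gamma}. Since $r/m\to0$ and $r^2/n\to0$, for each fixed $k$ we obtain
\begin{align*}
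v_n(\theta)=\tau_h(0)+2\sum_{s=1}^k\rho(s)\tau_h(s)+2\sum_{s=k+1}^r(1-\theta)^s\beta_n(s)+o(1)\,.
\end{align*}
Letting $k\to\infty$ shows that $\limsup_n|v_n(\theta)-\sigma_h^2|$ is twice the left-hand side of $(\mathrm V_\theta)$. \qed

\section{Proof of Lemma~\ref{lem:main}}

Write $B=1+\|c\|_\infty$, $x_t=(m/n)^{1/2}c_tZ_t$, $T=\sum_tx_t$ and $\varphi(u)=\E[e^{\imath uT}]$ for $0\le u\le1$. All indices lie in $\{1,\ldots,n\}$. We will show that $\varphi$ nearly solves the equation $\varphi'(u)=-uQ(c)\varphi(u)$.

Let $F$ be a function of $Z_a,\ldots,Z_b$, and let $T'$ be the sum of the $x_j$ with $j<a-R$ or $j>b+R$. We claim that
\begin{align}\label{eq:dec}
|\cov(F,e^{\imath uT'})|\le CB(mn)^{-1/2}\|F\|_{q/2}\,.
\end{align}
We may assume that $\E[F]=0$. Factor $e^{\imath uT'}=G_-G_+$ into its left and right parts. Then
\begin{align*}
\E[FG_-G_+]&=\cov(FG_-,G_+)+\cov(F,G_-)\E[G_+]\,,\\
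G_+&=1+\sum_{j>b+R}(e^{\imath ux_j}-1)\,e^{\imath u\sum_{k>j}x_k}\,.
\end{align*}
The $j$th summand is a function of $(Z_k)_{k\ge j}$ and has modulus at most $|x_j|$. Applying \eqref{eq:dav} to each summand and then \eqref{eq:alpha}, we get
\begin{align*}
|\cov(FG_-,G_+)|\le C\|F\|_{q/2}\,B(m/n)^{1/2}\,m^{-1}\,.
\end{align*}
Expanding $G_-$ towards the left gives the same bound for $\cov(F,G_-)$. This proves \eqref{eq:dec}.

Put $U_t=\sum_{|j-t|\le R}x_j$ and $U_t'=\sum_{|j-t|\le2R}x_j$. By Taylor's formula,
\begin{align*}
e^{\imath uT}=e^{\imath u(T-U_t)}+\imath uU_te^{\imath uT}+O(U_t^2)\,,\qquad e^{\imath uT}=e^{\imath u(T-U_t')}+O(|U_t'|)\,.
\end{align*}
Multiply the first identity by $x_t$ and take expectations. Then use the second one inside $\cov(x_tU_t,e^{\imath uT})$. With H\"older's inequality, this gives
\begin{align*}
\E[x_te^{\imath uT}]-\imath u\,\E[x_tU_t]\varphi(u)
&=\cov\big(x_t,e^{\imath u(T-U_t)}\big)+\imath u\,\cov\big(x_tU_t,e^{\imath u(T-U_t')}\big)\\
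&\quad+O\big(r^2\max_j\|x_j\|_3^3\big)\,.
\end{align*}
Both covariances are covered by \eqref{eq:dec}, and \eqref{eq:mom} yields
\begin{gather*}
\|x_t\|_{q/2}\le CB(m/n)^{1/2}m^{-1/q}\,,\qquad\|x_tU_t\|_{q/2}\le CB^2rm/n\,,\\
\|x_j\|_3^3\le CB^3m^{1/2}n^{-3/2}\,.
\end{gather*}
After summation over $t$, the three terms on the right are therefore bounded by
\begin{align*}
CB^2m^{-1/q}\,,\qquad CB^3r\sqrt{m/n}\,,\qquad CB^3r^2\sqrt{m/n}\,.
\end{align*}
Here $r^2\sqrt{m/n}\le Cm^{-1/2}$, because $r^2\le Cm$ and $m^4\le Cn$. Moreover, $\sum_t\E[x_tU_t]=Q(c)+O(B^2m^{-1/q})$ by \eqref{eq:gamma}. Since $\varphi'(u)=\imath\sum_t\E[x_te^{\imath uT}]$, we conclude that
\begin{align*}
|\varphi'(u)+uQ(c)\varphi(u)|\le CB^3m^{-1/q}\,,\quad0\le u\le1\,.
\end{align*}
As $Q(c)\ge0$, the same bound holds for the derivative of $e^{-(1-u^2)Q(c)/2}\varphi(u)$. Integrating this derivative over $[0,1]$ proves the lemma. \qed

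\section{Proof of Lemma~\ref{lem:weights}}

Let $J_1,\ldots,J_N$ be the intervals of positions that the blocks occupy in the bootstrap sample, the last one being cut off at $n$. They arise by cutting the edges of $\{1,\ldots,n\}$ independently with probability $\theta$. Put $\lambda_i=|J_i|/n$, so that $\sum_i\lambda_i=1$, and define
\begin{align*}
\Lambda=\sum_i\lambda_i^2\,,\qquad W=\sum_iQ(\1_{J_i})\,.
\end{align*}

{\em The lengths.} Let $K_s$ count the $t\le n-s$ for which $t$ and $t+s$ lie in the same interval. Each of these events has probability $(1-\theta)^s$, and those at $t$ and $t'$ are independent if $|t-t'|\ge s$. Hence
\begin{align*}
\E[K_s]=(n-s)(1-\theta)^s\,,\qquad\var(K_s)\le2ns(1-\theta)^s\le2n/\theta\,.
\end{align*}
We have $\Lambda=n^{-2}\sum_{|s|<n}K_{|s|}$ and $W=n^{-1}\sum_{|s|<n}K_{|s|}\gamma_n(s)$. Thus $v_n(\theta)=\E[W]\ge0$, and
\begin{align}\label{eq:lengths}
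\E[\Lambda]\le\frac2{n\theta}\,,\qquad\E|W-v_n(\theta)|\le\Gamma\sqrt{\frac2{n\theta}}\,.
\end{align}

{\em The starting points.} Write $\E_J$ for expectation given the intervals. Let $e_i\in\{0,1\}^n$ be the indicator of the arc $\{H_i,\ldots,H_i+|J_i|-1\}$ modulo $n$. Given the intervals, the $e_i$ are independent, and each coordinate $e_i(t)$ is Bernoulli with mean $\lambda_i$. Since $1+w_t=\sum_ie_i(t)$,
\begin{align*}
\E_J[e^{1+w_t}]=\prod_i\big(1+(e-1)\lambda_i\big)\le e^{e-1}\,.
\end{align*}
As $w_t\ge-1$, Markov's inequality and a union bound give $\p(\|w\|_\infty>2\log n)\le C/n$.

Next, $w=\sum_if_i$, where $f_i(t)=e_i(t)-\lambda_i$. These vectors satisfy
\begin{align*}
\E_J[f_i]=0\,,\quad\|f_i\|_\infty\le1\,,\quad\|f_i\|_1\le2n\lambda_i\,,\quad\E_J|f_i(t)|\le2\lambda_i\,.
\end{align*}
We expand $Q(w)=\sum_iQ(f_i)+2\sum_{i<j}Q(f_i,f_j)$ and use the bound $|Q(c,c')|\le\Gamma\|c\|_1\|c'\|_\infty/n$.

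For $i\ne j$, we have $|Q(f_i,f_j)|\le2\Gamma\lambda_i$ and, by independence, $\E_J|Q(f_i,f_j)|\le4\Gamma\lambda_i\lambda_j$. The variables $Q(f_i,f_j)$, $i<j$, are orthogonal under $\E_J$, since in two distinct pairs some index occurs only once. Therefore
\begin{align}\label{eq:off}
\E_J\Big[\Big(\sum_{i<j}Q(f_i,f_j)\Big)^2\Big]\le8\Gamma^2\sum_{i,j}\lambda_i^2\lambda_j=8\Gamma^2\Lambda\,.
\end{align}
Given the intervals of both samples, the same argument applies to $Q(w,w')=\sum_{i,j}Q(f_i,f_j')$. It gives $\E[Q(w,w')^2]\le8\Gamma^2\E[\Lambda]$.

For the diagonal terms, $|Q(f_i)-Q(e_i)|=|Q(f_i+e_i,f_i-e_i)|\le3\Gamma\lambda_i^2$. By stationarity, $Q(e_i)=Q(\1_{J_i})$ unless the arc passes from $n$ to $1$, which has conditional probability at most $\lambda_i$. Both numbers lie in $[0,\Gamma\lambda_i]$. Consequently,
\begin{align}\label{eq:diag}
\E_J\Big|\sum_iQ(f_i)-W\Big|\le4\Gamma\Lambda\,.
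\end{align}
Combining \eqref{eq:lengths}--\eqref{eq:diag} with $\Gamma\le Cr$, we obtain
\begin{align*}
\E|Q(w)-v_n(\theta)|+\E|Q(w,w')|\le\frac{Cr}{\sqrt{n\theta}}\,.
\end{align*}
This tends to $0$, because $r^2=O(n^{1/4})$ and $n\theta/\sqrt n\to\infty$. \qed

\end{appendix}

\begin{thebibliography}{99}

\bibitem{bolthausen1982}
Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. {\em Ann. Probab.} {\bf 10} 1047--1050.

\bibitem{bk2019}
B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. {\em J. Theoret. Probab.} {\bf 32} 1145--1165.

\bibitem{staud}
B\"ucher, A. and Staud, T. (2024). Bootstrapping estimators based on the block maxima method. arXiv:2409.05529.

\bibitem{cai2015}
Cai, J.-J., Einmahl, J. H. J., de Haan, L. and Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. {\em J. R. Stat. Soc. Ser. B} {\bf 77} 417--442.

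\bibitem{calhoun2018}
Calhoun, G. (2018). Block bootstrap consistency under weak assumptions. {\em Econometric Theory} {\bf 34} 1383--1406.

\bibitem{csorgo}
Cs\"org\H{o}, M., Martsynyuk, Y. and Nasari, M. (2012). Another look at bootstrapping the Student $t$-statistic. arXiv:1209.4089.

\bibitem{davis2009}
Davis, R. A. and Mikosch, T. (2009). The extremogram: a correlogram for extreme events. {\em Bernoulli} {\bf 15} 977--1009.

\bibitem{davis2012}
Davis, R. A., Mikosch, T. and Cribben, I. (2012). Towards estimating extremal serial dependence via the bootstrapped extremogram. {\em J. Econometrics} {\bf 170} 142--152.

\bibitem{davydov1968}
Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. {\em Theory Probab. Appl.} {\bf 13} 691--696.

\bibitem{hoeffding1952}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. {\em Ann. Math. Statist.} {\bf 23} 169--192.

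\bibitem{ksw}
Kulik, R., Soulier, P. and Wintenberger, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. {\em Stochastic Process. Appl.} {\bf 129} 4209--4238.

\bibitem{llz}
Liu, J., Liu, X. and Zhao, Y. (2025). Time-lagged marginal expected shortfall. arXiv:2505.04243.

\bibitem{politis1994}
Politis, D. N. and Romano, J. P. (1994). The stationary bootstrap. {\em J. Amer. Statist. Assoc.} {\bf 89} 1303--1313.

\bibitem{rio1995}
Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. {\em ESAIM Probab. Stat.} {\bf 1} 35--61.

\bibitem{stein1972}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.} {\bf 2} 583--602.

\bibitem{tewes2019}
Tewes, J., Politis, D. N. and Nordman, D. J. (2019). Convolved subsampling estimation with applications to block bootstrap. {\em Ann. Statist.} {\bf 47} 468--496.

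\bibitem{tikhomirov1980}
Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. {\em Theory Probab. Appl.} {\bf 25} 790--809.

\end{thebibliography}

\end{document}
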